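# A Short Proof of Square-Root Regret for Adversarial Multiplayer Bandits without Collision Information or Shared Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $2\le m<K$ labeled players on $K$ adversarial arms, who observe no collisions and share no random bits. Gan showed that a randomly sampled public table allows regret $O(K^{5/2}\sqrt T\log^2N)$, where $N=2Km(T+1)$. We give a short, self-contained proof of this theorem, including its success probability and its complexity bounds. With probability at least $1-CN^{-32}$, our table yields

$$R_T\le CK^2\sqrt{mT}\,\log^2N$$

for all oblivious reward sequences at once. One player does all the learning by comparing two arms at a time. It favors whichever arm is ahead, and the resulting gain cancels the second-order term of the regret analysis. The other players therefore receive new arms only once per fixed block and never report a reward.

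## 1 Introduction

Several players share a set of arms, and those who pick the same arm earn nothing. Each sees only its own reward, so a collision looks like an arm that paid zero. Gan [Gan26a] proved that square-root regret is still attainable against an oblivious adversary, even without shared randomness. That proof, like its revision [Gan26b], simulates a centralized learner through messages that travel in both directions and arrive late.

We use a learner that needs no such simulation. Messages then travel one way, on a fixed timetable, and one concentration inequality controls them all.

### 1.1 Model and result

Fix integers $2\le m<K$ and $T\ge1$, and write $[q]=\{1,\dots,q\}$. The players are labeled $0,\dots,m-1$, know $K,m,T$, and share a clock. First, a constructor samples a table depending only on $K,m,T$ and publishes it. Next, an adversary who has seen the table fixes rewards $r_t(a)\in[0,1]$. In round $t$, player $i$ picks $A_{i,t}\in[K]$ and sees only

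$$Y_{i,t}=r_t(A_{i,t})\,\mathbf 1\{A_{j,t}\ne A_{i,t}\text{ for all }j\ne i\}.$$

Its choice may use the table, its own history, and its own independent random bits. With $x(S)=\sum_{a\in S}x_a$, the regret for a given table is

$$R_T=\max_{|S|=m}\sum_{t=1}^Tr_t(S)-\mathbb E\sum_{t=1}^T\sum_{i=0}^{m-1}Y_{i,t}.$$

Put $N=2Km(T+1)$ and $\Lambda=\log N$. The constant $C$, and those implied by $O$, $\lesssim$ and $\asymp$, are universal.

**Theorem 1 (Constructive regret bound).** *For all $2\le m<K$ and $T\ge1$ there are a Monte Carlo public constructor and a finite-arithmetic strategy, using only private randomness, with the following property. With probability at least $1-CN^{-32}$, the published table gives*

$$R_T\lesssim K^2\sqrt{mT}\,\Lambda^2\le K^{5/2}\sqrt T\,\Lambda^2$$

*for all reward matrices simultaneously. The table has $O(N^3\log N)$ bits and is built in $\tilde O(N^3)$ bit operations. Decoding during initialization takes $\tilde O(N^{5/2})$ bit operations in total, and the rest of the strategy has polynomial bit complexity.*

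**Comparison with the previous proofs.** Theorem 1 implies every assertion of [Gan26a, Theorem 1]. Both earlier proofs use random interruptions, score reports from the other players, thinned observations, reconstruction of delayed updates, and a coupling between a logical and a physical learner. None of these appears here. The revision [Gan26b] obtains the sharper bound $O(m^{3/2}\sqrt{KT}\Lambda^2)$, with table success probability $1-O(1/N)$ and in an exact-arithmetic model. We do not recover that dependence on $K$.

### 1.2 Positive support and regret

As in [Gan26a], let $g_t$ be the number of arms with positive reward in round $t$. The *support* of a set of rounds is the sum of $g_t$ over that set. Since $r_t(S)\le g_t$, rounds spent on communication cost at most their support, however many they are.

### 1.3 Why fixed blocks are enough

A learner with rate $\eta$ that updates once every $n$ rounds normally pays a second-order term of order $\eta n^2$ per block. For $n\approx\sqrt T$ this leads to regret $T^{3/4}$.

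Our learning player switches between two arms and keeps a running estimate $W$ of their reward difference. Leaning toward the arm that is ahead earns about $\mathbb EW^2/(2n)$ more than the average of the two arms. The same $W$ is the only estimate used in the update, and its second-order term is $8K\eta\,\mathbb EW^2$. For $\eta=1/(16Kn)$ the two terms cancel.

### 1.4 Organization

Section 3 outlines the strategy and fixes notation. Sections 4, 5 and 6 treat initialization, learning and communication. Section 7 shows that one table serves all reward matrices. Section 8 adds up the regret, and Section 9 counts bit operations.

## 2 Related work

**Stochastic rewards.** Decentralized players with collisions were studied by Liu and Zhao [LZ10] and by Rosenski, Shamir, and Szlak [RSS16]. Lugosi and Mehrabian [LM22] gave guarantees without collision information. Boursier and Perchet [BP19] used deliberate collisions to carry messages.

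**Adversarial rewards.** With collision information, Alatur, Levy, and Krause [ALK20] obtained regret of order $T^{2/3}$. Bubeck, Li, Peres, and Sellke [BLPS20] obtained order $\sqrt T$ for two players in that model, and order $T^{1-1/(2m)}$ without collision information. Their square-root strategy and those of [Gan26a, Gan26b] move the slow players at random times, following the shrinking dartboard of [GVW10].

**Sources of the ideas.** The division into slow players and one fast player comes from [BLPS20]. From [Gan26a, Gan26b] we take:

- the charging of communication to support, and counts of positive rewards as clocks;
- the public table with a privately chosen row, in the spirit of Newman [New91];
- the plan of listing candidates for a private key and then replying to the candidates, analyzed through a corrected reference execution;
- the spare arm, and the release of a player by a positive reward.

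The learner uses systematic sampling [Mad49] and a potential of log-barrier type (compare [WL18]). Betting on a running sum is standard in coin betting [OP16]. Cancelling one learner's error with a negative term from another is familiar from [ALNS17], and the value of observing a second arm under switching costs appears in [SLJ22]. The reduction to binary rewards is the device of [AG12]. Section 7 adapts the multi-instance method for adversaries with advice [IK10, ACDW20, CGLQ20].

The learner of Section 5, the majority vote of Section 4, and the use of the multi-instance method for this problem appear to be new. No result of the cited papers is assumed.

## 3 The algorithm in brief

Player $0$ is the *coordinator*, and players $1,\dots,d$, with $d=m-1$, are *followers*. During initialization the coordinator teaches the followers the index $J$ of a random table row, which becomes their common schedule. Afterwards, each block of $n$ rounds opens with a *meeting*, in which every follower is told one arm. The remaining rounds of the block are *play rounds*, in which the coordinator learns from its own rewards.

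**Parameters.** If $mT\le K^4\Lambda^4$, fixed distinct arms give $R_T\le mT\le K^2\sqrt{mT}\Lambda^2$ with no table. So assume

$$mT>K^4\Lambda^4,\tag{1}$$

and set

$$B=2\lceil\log_2(N+1)\rceil,\qquad M=2^B,\qquad n=\lceil\sqrt{mT}/K\rceil,$$

$$L=10KB,\qquad V=10^6B^2L^2,\qquad H=120mB^2.$$

Then $B\asymp\Lambda$, $N^2\le M\le4N^2$, $\exp(-B)\le N^{-2}$, and $K,n\le T$. Until Section 9 all random draws are exact.

**Binary rewards.** A player who observes $Y$ replaces it by a private random bit of mean $\lfloor MY\rfloor/M$. For each pair $(t,a)$, at most one player has a nonzero observation. The actions therefore have the same law as on a random binary matrix $\tilde r$ with independent entries of means $\lfloor Mr_t(a)\rfloor/M$.

The actions in round $t$ are independent of $\tilde r_t$, so the players' expected reward on $\tilde r$ is at most that on $r$. A fixed set $S$ loses at most $mT/M\le1$ in expectation. Hence $R_T(r)\le\mathbb ER_T(\tilde r)+1$, and we assume from now on that $r\in\{0,1\}^{T\times K}$. A player who observes $1$ is *paid*.

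**The table.** The table has $M$ rows, indexed by $k\in\{0,1\}^B$, and $T$ columns. Entry $(k,t)$ consists of

- a *probe arm* $p_{k,t}\in[K]$;
- a *claim* $(\ell_{k,t},\beta_{k,t})\in[B]\times\{0,1\}$;
- an *addressee* $i_{k,t}\in[d]$;
- a *slot*, one of CLOCK, ASK and GUARD.

All components of all entries are independent and uniform. A claim $(\ell,\beta)$ is *true* of a $B$-bit word if bit $\ell$ of that word equals $\beta$.

Each player $i$ privately draws a uniform row index $k_i$, its *key*. Put $J=k_0$. We omit the row index for row $J$, and the slot of a round is its slot in row $J$. Let $p_t^+$ be the cyclic successor of $p_t$ in $[K]$. Round $t$ *asks* follower $j$ if it is an ASK round with $i_t=j$. A *tick* is a CLOCK round in which the coordinator is paid.

We use the following form of Freedman's inequality [Fre75]. Here $\mathbb E_t$ is expectation given the history before round $t$.

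**Lemma 2 (Concentration on intervals).** *Let $\xi_1,\dots,\xi_T\in[-1,1]$ be adapted, and let $0<\theta\le1$. With probability at least $1-N^{-8}$, every interval $I\subseteq[T]$ satisfies*

$$\Big|\sum_{t\in I}(\xi_t-\mathbb E_t\xi_t)\Big|\le\theta\sum_{t\in I}\mathbb E_t\xi_t^2+\frac{5B}\theta.\tag{2}$$

*For indicators and $\theta=1/2$, this reads*

$$\frac12\sum_{t\in I}\mathbb E_t\xi_t-10B\le\sum_{t\in I}\xi_t\le\frac32\sum_{t\in I}\mathbb E_t\xi_t+10B.\tag{3}$$

*Proof.* We have $\exp(y)\le1+y+y^2$ for $|y|\le1$. Hence, for either sign,

$$\mathbb E\exp\sum_{t\in I}\big(\pm\theta(\xi_t-\mathbb E_t\xi_t)-\theta^2\mathbb E_t\xi_t^2\big)\le1.$$

The exponent exceeds $5B$ with probability at most $N^{-10}$. There are $T(T+1)\le N^2$ choices of interval and sign. ∎

## 4 Initialization

Each follower plays the probe arms of its own row. The coordinator narrows the rows down to a short list containing the followers' keys. It then jams listed rows when their claims about $J$ are false. This tilts each follower's paid rounds toward true claims.

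**Algorithm 1** Initialization

*Follower $j$:*

1. Start *hopping*: play $p_{k_j,t}$. Whenever paid, cast a *vote* for the value $\beta_{k_j,t}$ at position $\ell_{k_j,t}$.
2. After $V$ votes, take the majority at each position and use the resulting word as $J$.
3. Then start *listening*: play $p_t$ in rounds that ask $j$, and $p_t^+$ in all other rounds.

*Coordinator:*

1. Play $p_t$ through the $L$th tick. Then form the *list* of all rows $k$ such that $p_{k,t}\ne p_t$ at each of these $L$ ticks.
2. In each later GUARD round, draw $k$ uniformly from the list. If the claim in entry $(k,t)$ is false of $J$, play $p_{k,t}$. In every other case and every other round, play $p_t$.
3. End initialization at tick number $200V$.

A listening follower records information only when it is paid in a round that asks it (Section 6). If it has the correct $J$, this never happens during initialization, since the coordinator plays $p_t$ in every ASK round. So the followers need not be told when initialization ends.

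In the *reference initialization*, a follower with $V$ votes adopts the true $J$ whatever its majorities say. We say that it *works* if

- **(I1)** every majority word computed during it equals $J$;
- **(I2)** if it ends, no follower is still hopping;
- **(I3)** its support is at most $9000KV$.

When it works, it coincides with the actual initialization. Call a list *long* if it has more than $L$ rows.

**Lemma 3 (Initialization with fresh rows).** *Fix $r$, distinct keys, and arbitrary contents for all rows other than the $m$ key rows. Let the key rows be independent and uniform. With probability at least $1-N^{-6}$, the reference initialization works or forms a long list.*

*Proof.* Reveal the key rows one column per round, and put $\mu(t)=\sum_{s\le t}g_s/K$. We apply Lemma 2 to $m+dB\le N^2$ sequences, all set to zero after initialization, and assume that its conclusions hold.

*Counters.* Fix an arm $a$ with $r_t(a)=1$. Any given set of hopping followers avoids $a$ with probability at least $(1-1/K)^{K-1}\ge1/3$. Listening followers avoid $p_t$ in CLOCK rounds. So a tick on $a$ has probability at least $1/(9K)$.

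A hopping follower is paid on $a$ if it plays $a$, the slot is not GUARD, $a\notin\{p_t,p_t^+\}$, and the other hopping followers avoid $a$. Since $K\ge3$, this has probability at least $\frac1K\cdot\frac23\cdot\frac13\cdot\frac13\ge\frac1{15K}$.

Thus the tick counter, and the vote counter of each hopping follower, advances with conditional probability between $g_t/(15K)$ and $g_t/K$. Let $X(t)$ be the value after round $t$ of a counter that is still running in that round. By (3), $\mu(t)/30-10B\le X(t)\le3\mu(t)/2+10B$. Hence, for every $h\ge20B$,

$$X(t)\le h\ \Rightarrow\ \mu(t)\le45h,\qquad X(t)\ge h\ \Rightarrow\ \mu(t)\ge h/3.\tag{4}$$

The tick counter never exceeds $200V$, which gives (I3). If initialization ends in round $t$, then $\mu(t)\ge200V/3>45V$. No vote counter can then be running, which gives (I2).

*The list.* Suppose no long list is formed, and let follower $j$ cast its last vote in round $t_1$ of initialization. By (4), $\mu(t_1)\ge V/3>90L$. Also by (4), the list was formed in a round $t_0<t_1$ with $\mu(t_0)\le45L\le\mu(t_1)/2$. Follower $j$ was hopping through round $t_0$, and the coordinator is alone on its arm at every tick. So $k_j$ is on the list.

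*Votes.* Fix a position $\ell$. Let $\xi_t=1$ if $j$ casts a true vote at position $\ell$ in round $t$, let $\xi_t=-1$ if it casts a false one there, and let $\xi_t=0$ otherwise. Then $\mathbb E_t\xi_t^2\le g_t/(KB)$.

Unless the coordinator draws $k_j$ in round $t$, no action in that round depends on the fair bit $\beta_{k_j,t}$. This case contributes zero to $\mathbb E_t\xi_t$. If the coordinator draws $k_j$, a false vote is impossible. Hence $\mathbb E_t\xi_t\ge0$ always.

For $t_0<t\le t_1$, consider the following independent events:

- the slot is GUARD and the coordinator draws $k_j$;
- the claim in entry $(k_j,t)$ is the true claim at position $\ell$;
- $p_{k_j,t}$ has reward $1$ and differs from $p_t$, $p_t^+$, and the arms of the other hopping followers.

Together they force $\xi_t=1$, so

$$\mathbb E_t\xi_t\ge\frac1{3L}\cdot\frac1{2B}\cdot\frac{g_t}{9K}=\frac{g_t}{54KBL}.$$

Now (2), with $\theta=1/(216L)$, gives

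$$\sum_{t\le t_1}\xi_t\ge\frac{\mu(t_1)}{108BL}-\frac{\mu(t_1)}{216BL}-1080BL>0,$$

because $\mu(t_1)\ge V/3>216\cdot1080\,B^2L^2$. This proves (I1). ∎

## 5 The slow-fast learner

### 5.1 A random assignment with one duel

Define the convex function

$$F(y)=\max\{y,0\}-\tfrac12\log(1+|y|).$$

It satisfies

$$F'(y)=\frac12+\frac y{2(1+|y|)},\quad \min\{F'(y),1-F'(y)\}=\frac1{2(1+|y|)},\quad F''(y)=\frac1{2(1+|y|)^2}.\tag{5}$$

Put $\eta=1/(16Kn)$. The coordinator keeps scores $z\in(\eta\mathbb Z)^K$. To *center* $z$ is to add to all its coordinates the smallest integer multiple of $\eta$ that makes $\sum_bF'(z_b)\ge m$. For centered scores, set $x_b=F'(z_b)$ and $w_b=\lceil1+|z_b|\rceil$. Since $F''\le1/2$,

$$m\le\sum_bx_b\le m+\frac1{32n}.\tag{6}$$

**Algorithm 2** The coordinator's learner

Start with $z=0$ and center it. In each block:

1. Let the *anchor* $c$ minimize $|z_c|$. Draw a *challenger* $a$ uniformly from $[K]\setminus\{c\}$.
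2. Starting at $0$, lay down consecutive half-open intervals of lengths $x_b$: first that of $a$, then that of $c$, then the rest. Draw $u$ uniformly from $[0,1)$. Assign to player $i$ the arm $a_i$ whose interval contains $u+i$.
3. Declare a *duel* if $-\frac1{2w_a}\le u-x_a<\frac1{2w_a}$. Set $W=0$.
4. Without a duel, play $a_0$ in every play round. With a duel, toss a fair coin in each play round.
   - On heads, play $a$ or $c$ uniformly. Add the observed reward to $W$ if the arm was $a$, and subtract it if the arm was $c$.
   - On tails, play $a$ with probability $\frac12+\frac W{2n}$, and $c$ otherwise.
5. At the end of the block, add $\eta w_aW$ to $z_a$ and center $z$.

Note that $|W|\le n$ throughout. We call the outcome of steps 1–3 the *plan*.

**Lemma 4 (The plan).** *Condition on the scores and the challenger $a$.*

1. *The arms $a_0,\dots,a_d$ are distinct, and $\mathbb E\sum_i\rho(a_i)\ge\langle x,\rho\rangle-1$ for every $\rho\in[0,n]^K$.*
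2. *A duel has probability $1/w_a$. Given a duel, $a_0$ is uniform on $\{a,c\}$, and no follower is assigned $a$ or $c$.*

*Proof.* The intervals have length below $1$, so the arms are distinct. Arm $b$ is assigned with probability equal to the length of the part of its interval inside $[0,m)$. By (6), the intervals cover $[0,m)$ and overshoot it by at most $1/n$. This proves part 1.

Put $\delta=1/(2w_a)$. By (5) and $|z_c|\le|z_a|$, both $x_a$ and $x_c$ lie in $[\delta,1-\delta]$. So the window $[x_a-\delta,x_a+\delta)$ lies in $[0,1)$. Its left half is in the interval of $a$, and its right half is in the interval of $c$. For $u$ in the window, $u+1\ge x_a+1-\delta\ge x_a+x_c$. This proves part 2. ∎

### 5.2 The gain from a duel

Section 6 will provide the following conditions, with a number $\Gamma\ge1$.

- **(P1)** The play rounds of each block form a deterministic set of size at most $n$.
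- **(P2)** Some play rounds are marked *disturbed*. In every other play round, follower $j$ receives $r_t(a_j)$ and the coordinator receives the reward of the arm it plays.
- **(P3)** Whether a round is disturbed is determined by the history before it. Given the plan and the earlier history, a block has at most $\Gamma$ disturbed rounds in expectation.

For a given block, let $\rho$ be the sum of $r_t$ over its play rounds.

**Lemma 5 (Duel).** *Assume (P1)–(P3), and condition on the history through a plan with a duel. The final value of $W$ satisfies*

$$\Big|\mathbb EW-\frac{\rho(a)-\rho(c)}4\Big|\le2\Gamma,$$

*and the coordinator's expected reward in the block's play rounds is at least*

$$\frac{\rho(a)+\rho(c)}2+\frac{\mathbb EW^2}{2n}-3\Gamma.$$

*Proof.* Let $W_t$ be the value of $W$ before play round $t$, and let $D_t\in\{-1,0,1\}$ be its increment. The coordinator plays $a$ with probability $\frac12+\frac{W_t}{4n}$. So in an undisturbed round,

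$$\mathbb E_tD_t=\frac{r_t(a)-r_t(c)}4,\qquad \mathbb E_tY_{0,t}=\frac{r_t(a)+r_t(c)}2+\frac{\mathbb E_t[W_tD_t]}n.$$

In a disturbed round, each identity is off by at most $2$. Sum over the play rounds, take expectations, and use

$$2\sum_tW_tD_t=W^2-\sum_tD_t^2\ge W^2-n.\qquad∎$$

### 5.3 Learning bound

**Proposition 6 (Regret in play rounds).** *Assume (P1)–(P3), with at most $\lceil T/n\rceil$ blocks. For every $m$-set $S$,*

$$\mathbb E\sum_{\text{play rounds }t}\Big(r_t(S)-\sum_iY_{i,t}\Big)\lesssim K^3n\Lambda+\frac{K\Gamma T}n.$$

*Proof.* We use the potential $\Phi(z)=\sum_bF(z_b)-z(S)$.

*Centering.* The convex function $\lambda\mapsto\Phi(z+\lambda\mathbf 1)$ has derivative $\sum_bF'(z_b+\lambda)-m$. Centering picks a point at most $\eta$ to the right of its minimizer. By (6), the derivative there is at most $1$. So centering raises $\Phi$ by at most $\eta$.

*One block.* Condition on the history before a block. Let $z$ and $z'$ be the centered scores at its start and end, and let $Y$ be the players' total reward in its play rounds. Recall that $W=0$ without a duel. Lemmas 4 and 5 give

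$$\mathbb EY\ge\langle x,\rho\rangle+\frac{\mathbb EW^2}{2n}-O(m\Gamma).\tag{7}$$

Let $v=x-\mathbf 1_S$ be the gradient of $\Phi$ at $z$. The update moves $z_a$ by at most $w_a/(16K)$, and $1+|z_a|\ge w_a/2$. Along this move $1+|y|\ge2w_a/5$, so $F''(y)\le4/w_a^2$. Taylor's formula and the centering bound give

$$\Phi(z')-\Phi(z)\le\eta v_aw_aW+2\eta^2W^2+\eta.$$

A duel with challenger $b\ne c$ has probability $1/((K-1)w_b)$. Also $|v_b|\le1$, and $\sum_bv_b\ge0$ by (6). Lemma 5 therefore yields

$$4(K-1)\,\mathbb E[v_aw_aW]\le\sum_bv_b\big(\rho(b)-\rho(c)\big)+8K\Gamma\le\langle x,\rho\rangle-\rho(S)+8K\Gamma.$$

Since $8K\eta=1/(2n)$, the last two displays imply

$$\frac{4(K-1)}\eta\,\mathbb E[\Phi(z')-\Phi(z)]\le\langle x,\rho\rangle-\rho(S)+\frac{\mathbb EW^2}{2n}+O(K\Gamma).$$

Combining this with (7) cancels the terms in $\mathbb EW^2$:

$$\rho(S)-\mathbb EY\le\frac{4(K-1)}\eta\,\mathbb E[\Phi(z)-\Phi(z')]+O(K\Gamma).\tag{8}$$

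*Telescoping.* The first centered scores have $\Phi\le\Phi(0)+\eta\le1$. For every $z$,

$$\Phi(z)\ge-\frac K2\log(1+\|z\|_\infty).$$

Let $\sigma=\max_bz_b-\min_bz_b$. By (5) and (6), centered scores cannot all exceed $K$, nor all lie below $-K$. Hence $\|z\|_\infty\le K+\sigma$.

Centering preserves $\sigma$. An update raises it by at most $\eta w_a|W|$, whose expectation is at most $\eta n\le1$ by Lemma 4. So the final scores satisfy $1+\mathbb E\|z\|_\infty\le1+K+T\le N$. By Jensen's inequality, their expected potential is at least $-K\Lambda/2$. Summing (8) over the blocks, with $4(K-1)/\eta\le64K^2n$, completes the proof. ∎

## 6 Assignment communication

Cut $[T]$ into consecutive blocks of $n$ rounds, the last possibly shorter. Learning starts right after initialization, and the remainder of the current block counts as the first learning block.

After drawing a plan, the coordinator picks a *spare arm* $e$. It is the challenger if there is a duel, and an unassigned arm otherwise. No follower is assigned $e$, and in each play round the coordinator plays $e$ with conditional probability at most $3/4$.

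The *message* for follower $j$ is $(a_j,e)$, written in $B$ bits. The *guard arm* of a GUARD round is $p_t^+$ if $\beta_t=0$, and $e$ if $\beta_t=1$. The coordinator occupies it throughout the meeting, so a payment there shows that the meeting is over.

**Algorithm 3** One block

*Coordinator:* Draw the plan. Hold a meeting until its $H$th tick or the end of the block, whichever comes first. Then continue with steps 4 and 5 of Algorithm 2. During the meeting:

- in a CLOCK round, play $p_t$;
- in an ASK round, play $p_t^+$ if the claim is true of the message for $i_t$, and $p_t$ otherwise;
- in a GUARD round, play the guard arm.

*Follower $j$*, unless still hopping, starts each block listening, with no bits recorded.

- *Listening.* Play as in Algorithm 1. If paid in a round that asks $j$, record $\beta_t$ as bit $\ell_t$ of the message. Once all $B$ bits are recorded, start waiting.
- *Waiting.* Play $e$ if $p_t=a_j$, and $a_j$ otherwise. If paid on the guard arm in a GUARD round, become seated.
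- *Seated.* Play $a_j$.

The next definitions involve only $r$ and row $J$. A round is *live* if $r_t(p_t)=1$. For distinct arms $b,e$, a round is *costly* for $(b,e)$ if $p_t=b$ and $r_t(b)+r_t(e)>0$. It is an *exit* for $(b,e)$ if it is a GUARD round and

$$\big(\beta_t=0,\ p_t^+=b,\ r_t(b)=1\big)\quad\text{or}\quad\big(\beta_t=1,\ p_t=b,\ r_t(e)=1\big).$$

The row is *regular* if every interval of rounds has the following properties.

- **(R1)** If it has at most $H$ live CLOCK rounds, its support is at most $7KH$.
- **(R2)** If it has at least $H$ live CLOCK rounds, every combination of addressee and claim occurs in one of its live ASK rounds.
- **(R3)** For all distinct $b,e$, if it has no exit for $(b,e)$, it has at most $190B$ costly rounds for $(b,e)$.

**Lemma 7 (Regular rows).** *For fixed $r$, a uniform row is regular with probability at least $1-N^{-6}$.*

*Proof.* Apply (3) to the indicators of the events counted in (R1)–(R3). There are at most $1+2dB+2K^2\le N^2$ such sequences. Consider an interval $I$ of support $K\mu$.

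A live CLOCK round has probability $g_t/(3K)$. So $I$ contains between $\mu/6-10B$ and $\mu/2+10B$ of them. This gives (R1), and it shows that $\mu\ge H$ under the hypothesis of (R2).

A live ASK round with a given addressee and claim has probability $g_t/(6dBK)$. When $\mu\ge H$, there are at least $H/(12dB)-10B>0$ of these in $I$. This gives (R2).

Finally, put $\nu=\sum_{t\in I}(r_t(b)+r_t(e))/K$. The expected number of exits in $I$ is $\nu/6$, and that of costly rounds is at most $\nu$. If there is no exit, then $\nu\le120B$, so there are at most $190B$ costly rounds. ∎

**Lemma 8 (Meetings and release).** *Fix $r$ and the table. Condition on an initialization that works and ends, and suppose row $J$ is regular. Then every meeting has support at most $7KH$, and (P1)–(P3) hold with $\Gamma=800mB$.*

*Proof.* *The meeting.* A false claim puts the coordinator on the asked listener's arm, so every recorded bit is correct. The coordinator occupies the guard arm in every GUARD round, so nobody becomes seated. A waiting follower never plays $p_t$, and a listening follower plays it only when asked.

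It follows that the ticks are exactly the live CLOCK rounds. The end of the meeting thus depends only on its starting round, $r$, and row $J$. This proves (P1), and (R1) bounds the support.

It also follows that a listening follower records a bit whenever a live round asks it with a true claim. By (R2), if the meeting reaches $H$ ticks, all followers are then waiting with their correct messages.

*The play rounds.* Mark a play round disturbed if it is costly for $(a_j,e)$ for some waiting follower $j$. This is determined before the round. At most one follower leaves its arm in any round, namely one with $a_j=p_t$, and it moves to $e$. In an undisturbed round, both arms involved in such a move have reward zero. This proves (P2).

At an exit for $(a_j,e)$, a waiting follower $j$ plays the guard arm, and that arm has reward $1$. If the arm is $a_j$, the follower is alone there. If it is $e$, only the coordinator can join it, with probability at most $3/4$. So each exit seats $j$ with conditional probability at least $1/4$.

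Cut the play rounds after each such exit. By (R3), each piece has at most $190B+1$ costly rounds for $(a_j,e)$. Follower $j$ is still waiting at the start of piece $h$ with probability at most $(3/4)^{h-1}$. It therefore causes at most $4(190B+1)\le800B$ disturbed rounds in expectation. Summing over $j$ proves (P3). ∎

## 7 Public construction

Lemmas 3 and 7 fix the rewards before the rows are drawn. We now reverse this order. A *run* is a reference initialization, with its own keys and coins. Call it *good* if it works and its row $J$ is regular.

**Proposition 9 (One table for all rewards).** *With probability at least $1-2N^{-32}$, the table has the following property. For every binary $r$, a run is good with probability at least $1-C\Lambda/T$.*

*Proof.* *Lists are short.* Consider a set $P$ of $L$ pairs $(t,b)$ with distinct rounds. Row $k$ *avoids* $P$ if $p_{k,t}\ne b$ for all $(t,b)\in P$. This has probability at most $\exp(-L/K)=\exp(-10B)$. Since $KT\le M\le\exp(B)$, the probability that some $L$ rows all avoid some such $P$ is at most

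$$(KT)^LM^L\exp(-10BL)\le\exp(-8BL)\le N^{-32}.$$

Every list consists of the rows that avoid such a set. So outside this event, no run forms a long list for any $r$.

*Many runs on one table.* Fix $r$. Call a run *faulty* if it forms no long list and is not good. Let $\varphi$ be the probability, given the table, that a run is faulty. Put $q=33N$ and

$$\varepsilon=\frac{mq(m+L)}M+4N^{-6}\lesssim\frac\Lambda T.$$

Then $\mathbb E\varphi^q$ is the probability that $q$ runs on one random table, with independent keys and coins, are all faulty. We show that it is at most $\varepsilon^q$.

The *record* of a run consists of its keys, its coins, its list if it forms one, and the full contents of its key rows and listed rows. The record determines the run, its set $P$, and whether it is faulty.

Condition on the records of fewer than $q$ faulty runs. They expose at most $(q-1)(m+L)$ rows. About any other row, they say only that it avoids none of the sets $P$ formed in those runs. The unexposed rows are therefore still independent. Each is a uniform row conditioned on an event of probability at least

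$$1-q\exp(-10B)\ge1-\frac1{2m}.$$

Now draw the keys of the next run. Except with probability $mq(m+L)/M$, they are distinct and unexposed. Condition on such keys and on all other rows. The key rows then have density at most $(1-\frac1{2m})^{-m}\le2$ with respect to independent uniform rows. By Lemmas 3 and 7, the run is faulty with probability at most $2\cdot2N^{-6}$.

Each successive run is thus faulty with conditional probability at most $\varepsilon$, which proves $\mathbb E\varphi^q\le\varepsilon^q$.

*All reward matrices.* Markov's inequality gives $\Pr(\varphi>2\varepsilon)\le2^{-q}$. There are $2^{KT}$ binary matrices, and $2^{KT-q}\le2^{-32N}\le N^{-32}$. ∎

## 8 Proof of the main theorem

*Proof of Theorem 1.* By Section 3 we may assume (1) and binary rewards. Fix a table with the property in Proposition 9, a matrix $r$, and a best $m$-set $S$.

Runs that are not good contribute at most $mT\cdot C\Lambda/T=Cm\Lambda$ to the regret. Condition on a good run. The actual initialization coincides with it, and the learner's coins are independent of it.

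By (I3), initialization costs $O(KV)$, including when it lasts through round $T$. If it ends earlier, Lemma 8 applies. Each of the at most $\lceil T/n\rceil$ meetings then costs at most $7KH$, and Proposition 6 covers the play rounds with $\Gamma=800mB$. Altogether,

$$R_T\lesssim m\Lambda+K^3\Lambda^4+\frac{mK\Lambda^2T}n+K^3n\Lambda.$$

By (1), $K^2\Lambda^2\le\sqrt{mT}$ and $n\asymp\sqrt{mT}/K$. Each term is therefore $O(K^2\sqrt{mT}\Lambda^2)$. Proposition 10 below supplies the finite implementation and the complexity bounds. ∎

## 9 Finite computation and sampling

We use the arithmetic model of [Gan26a]: random access with bit costs, in which an observation $Y$ is supplied as $\lfloor MY\rfloor$.

Four conventions define the strategy on runs that are not good. A tied majority is $0$. With an empty list, the coordinator plays $p_t$. A newly recorded bit overwrites an old one. A message that names no pair of arms is read as $(1,2)$.

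**Proposition 10 (Finite implementation).** *The constructor and the strategy can be run with fair bits and rational arithmetic within the complexity bounds of Theorem 1. This changes the constructor's success probability by $O(N^{-37})$ and the regret by $O(1)$.*

*Proof.* *Table and decoding.* The table has $MT\le4N^3$ entries of $O(\Lambda)$ bits each. Forming the list takes $ML$ comparisons. Since $K^2\le KT\le N$, this costs $\tilde O(N^{5/2})$ bit operations. Counting votes and recording bits cost $\tilde O(mT)$ in total.

*The learner.* One update raises the spread $\sigma$ of the scores by at most $w_a/(16K)\le1+\sigma$. So $\sigma\le2^T$ on every execution, and the integers $z_b/\eta$ have $O(T+\Lambda)$ bits. By (5), the numbers $x_b$ are rationals of polynomial length, and centering is a binary search. The variable $u$ matters only through $\lfloor Qu\rfloor$, where $Q$ is a common denominator of the $x_b$ and $1/(2w_a)$.

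*Sampling.* Every draw is thus uniform on a set of some size $Q$ with polynomially many bits. Take an integer made of $\lceil\log_2Q\rceil+20B$ fair bits and reduce it modulo $Q$. The result is within total variation distance $N^{-40}$ of uniform.

The constructor makes at most $4N^3$ such draws, each on $O(\Lambda)$ bits. This takes $\tilde O(N^3)$ operations and changes its success probability by at most $4N^{-37}$. The players make $O(mT)$ draws. For every table and reward matrix, this changes the regret by $O(m^2T^2N^{-40})=O(1)$. ∎
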